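\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof that Finding Stopping Distance in Tanner Graphs is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krishnan and Shankar proved that it is NP-complete to decide whether a
Tanner graph has a stopping set of size exactly $t$, and likewise of size
at most $t$. We give a shorter proof of both statements. From an arbitrary
graph we build, by a single rule, a Tanner graph in which every vertex
cover becomes a stopping set on adding one vertex, and every stopping set
becomes a vertex cover on deleting one.
\end{abstract}

\section{Introduction}
\label{intro}

Iterative decoding on a Tanner graph \cite{Tan} fails over the binary
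erasure channel exactly when the erased positions include a stopping set
\cite{Di}. The least size of a stopping set, known as the {\em stopping
distance}, is therefore to the iterative decoder what the minimum distance
is to the optimal one.

Krishnan and Shankar \cite{KS} showed that the two natural decision
problems about the size of stopping sets are NP-complete. Their reduction
starts from vertex cover in a connected graph with $m$ edges, and uses
chains of checks to tie together $m+1$ copies of each vertex. Krishnan and
Chandran \cite{KC} proved that the stopping distance is NP-hard to
approximate within any constant factor. McGregor and Milenkovic
\cite[Theorem 1]{MM} raised this to a logarithmic factor, and their
reduction from set cover is the simplest earlier proof of NP-hardness known
to us. They join a special vertex to every check, so that a stopping set
{\em containing that vertex} must encode a cover. A second special vertex
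and two further kinds of checks then force the first into every stopping
set. A similar special vertex appears in Shitov's hardness proof for the
related problem of failed zero forcing \cite{Shi}. There, as in \cite{KS},
solutions that avoid the auxiliary vertices are ruled out by connectivity
and a bound on their size.

This note proves the theorem of \cite{KS} with no forcing step. We borrow
the choice of vertex cover from \cite{KS} and the vertex joined to every
check from \cite{MM}. What we add is to repeat the check of each edge once
for every left vertex $x$, with $x$ as an extra neighbour. A stopping set
is then free to avoid the special vertex, because any one of its members
already touches a check of every edge. Thus there is one auxiliary vertex
and one rule for the checks, the input graph need not be connected, and no
exceptional stopping sets have to be excluded. The saving is in the
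argument and not in the size of the instance: for a graph with $n$ vertices
and $m$ edges we use $m(n+1)$ checks, where \cite{MM} would use $m+n+1$.

\section{Background}
\label{background}

The {\em Tanner graph} of a binary parity check matrix is the bipartite
graph with a set $L$ of left vertices for the columns, a set $R$ of
{\em checks} for the rows, and an edge for each nonzero entry. Redundant
rows are allowed, as they are in the construction of \cite{KS};
Remark~\ref{rank} shows that this convention does not affect the theorem.
Write $N(c)$ for the set of neighbours of a check $c$. A {\em stopping set}
is a nonempty set $S\subseteq L$ such that $|N(c)\cap S|\neq 1$ for every
$c\in R$.

\begin{problem}
STOPPING SET: The input is a Tanner graph and an integer $s\geq 1$. Decide
whether some stopping set has exactly $s$ elements.
\end{problem}

\begin{problem}
STOPPING DISTANCE: For the same input, decide whether some stopping set
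has at most $s$ elements.
\end{problem}

A {\em vertex cover} of a graph $G=(V,E)$ is a subset of $V$ that contains
an endpoint of every edge. The only result we assume is the
NP-completeness of the next problem \cite{Karp,GJ}.

\begin{problem}
VERTEX COVER: The input is a graph $G=(V,E)$ and an integer $t$ with
$1\leq t\leq |V|$. Decide whether some vertex cover has at most $t$
elements.
\end{problem}

\section{Hardness of STOPPING DISTANCE and STOPPING SET}
\label{hardness}

Let $G=(V,E)$ be any graph and let $z$ be a new vertex. Define a Tanner
graph $G'$ by $L=V\cup\{z\}$, $R=E\times L$ and
\[
  N(e,x)=\{u,v,z\}\cup\{x\}
  \qquad (e=\{u,v\}\in E,\ x\in L).
\]

\begin{lemma}
\label{IF}
If $G$ has a vertex cover of size $j$, then $G'$ has a stopping set of
size $j+1$.
\end{lemma}
\begin{IEEEproof}
Add $z$ to the cover. Every check $(e,x)$ has at least two neighbours in
the resulting set, namely $z$ and an endpoint of $e$.
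\end{IEEEproof}

\begin{lemma}
\label{ONLYIF}
If $G'$ has a stopping set $S$ of size $j+1$, then $G$ has a vertex cover
of size $j$.
\end{lemma}
\begin{IEEEproof}
Pick $x\in S$, taking $x=z$ if possible, so that $C=S\setminus\{x\}$ is a
subset of $V$ of size $j$. For any edge $e=\{u,v\}$, the check $(e,x)$ has
the neighbour $x$ in $S$, so it also has a neighbour in $C$. As $C$
contains neither $z$ nor $x$, that neighbour is $u$ or $v$. Hence $C$ is a
vertex cover.
\end{IEEEproof}

\begin{theorem}[Krishnan and Shankar \cite{KS}]
\label{main}
Both STOPPING SET and STOPPING DISTANCE are NP-complete.
\end{theorem}
\begin{IEEEproof}
A proposed stopping set is verified by counting its members adjacent to
each check, so both problems are in NP. The map $(G,t)\mapsto(G',t+1)$ is
computable in polynomial time. By the two lemmas, $G$ has a vertex cover of
size at most $t$ (respectively, exactly $t$) if and only if $G'$ has a
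stopping set of size at most $t+1$ (respectively, exactly $t+1$). The two
conditions on $G$ are equivalent, since $t\leq|V|$ and a cover remains a
cover when vertices are added. So the map reduces VERTEX COVER to each of
the two problems.
\end{IEEEproof}

Comparing the stopping distance with $s$ decides STOPPING DISTANCE, which
gives:

\begin{cor}
It is NP-hard to compute the stopping distance of a given Tanner graph.
\end{cor}

We close with two remarks on the scope of the argument.

\begin{remark}
The lemmas do not depend on an edge having just two elements. For any
family $E$ of nonempty subsets of $V$, the rule $N(e,x)=e\cup\{z,x\}$ gives
a Tanner graph whose stopping distance is one more than the least size of
a subset of $V$ meeting every member of $E$. This hitting set problem is
set cover with sets and elements interchanged, so the proof applies as
generally as that of \cite{MM}.
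\end{remark}

\begin{remark}
\label{rank}
Theorem~\ref{main} also holds if parity check matrices are required to
have linearly independent rows. Put $s=t+1$. For each check $c$ of $G'$,
add left vertices $y_{c,0},\ldots,y_{c,s}$, join $y_{c,0}$ to $c$, and for
$1\leq i\leq s$ add a check with neighbours $y_{c,i-1}$ and $y_{c,i}$. A
stopping set that contains one of these $s+1$ vertices contains them all,
so the stopping sets of size at most $s$ are unchanged. The new columns
form a square triangular matrix with ones on the diagonal, so the rows are
now independent. The enlarged graph has polynomial size because
$s\leq|V|+1$.
\end{remark}

\end{document}
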